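# Chance-constrained Nash games with many independent disturbances: Exact robust reformulation and equilibrium seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash games in which $N$ agents place uncertain linear loads on a shared resource, whose capacity may be exceeded with probability at most $\alpha$. Such a constraint is nonconvex in general. We assume that the local disturbances are independent and have uniformly log-Lipschitz densities on convex bodies of bounded dimension; they may be skewed or multimodal. We prove that the $(1-\alpha)$-quantile of the total load has a positive semidefinite Hessian whenever $0<\alpha\le 1/2-C\varepsilon$, where $\varepsilon^2$ is the largest share of one agent in the variance. Suppose also that the individual loads have uniformly bounded standard deviations and never exceed a fixed multiple of them in magnitude. Then, once the capacity exceeds a constant times $\sqrt N$, the feasible set is exactly convex for all $\alpha\le1/4$, and the game coincides with a worst-case game over a convex uncertainty set. The order $\sqrt N$ is sharp. For capacities proportional to $N$, large $N$ and small $\alpha$, convexity extends to joint chance constraints on independent resources. For large monotone games with one resource and a strictly feasible point, we give a distributed algorithm that converges to an exact equilibrium.

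## I. Introduction

When agents share a resource and their consumption is uncertain, one must decide what feasibility means. Fochesato, Fabiani and Lygeros [1], following [2], require the coupling constraint to hold for every value of the local and global disturbances. The feasible set is then convex, and equilibria can be computed by distributed monotone operator methods. This protection is costly. The safety margin against $N$ local disturbances grows like $N$, while their sum fluctuates by only $\sqrt N$ if they are independent.

The model of [1] includes a probability measure on the product of the local uncertainty sets, of which the worst-case analysis uses only the support. Using the measure itself leads to a chance constraint, which need not be convex. Work on games therefore turns to sampled constraints [3], [4], convex inner approximations [5], or distributionally robust mixed-integer models [6]. Each of these changes the feasible set.

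The obstacle is an old one in stochastic programming. Log-concavity gives convexity when only the right-hand side is random [7]. With random coefficients, exact convexity is, to our knowledge, available only for special families, chiefly Gaussian [8], elliptical [9] and symmetric log-concave laws [10], [11]. For joint constraints with random coefficients, convexity at small risk levels is known in Gaussian and elliptical settings [12], [13]. For general independent coefficients one uses approximations [14]. The central limit theorem does not settle the question, since a set close to a convex one need not be convex.

We show that the nonconvexity disappears at a finite population size, and that this size stays bounded as the risk level tends to zero. The local disturbances are assumed independent, with uniformly log-Lipschitz densities on convex bodies of bounded dimension. The global disturbance is treated in the worst case. Our results are the following.

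1. The $(1-\alpha)$-quantile of the total load is locally convex wherever no agent carries more than a small fixed share of the variance, simultaneously for all $0<\alpha\le1/4$ (§II-B).
2. Suppose the individual standard deviations are uniformly bounded and each load is bounded by a fixed multiple of its own. For capacities above a constant times $\sqrt N$ and $\alpha\le 1/4$, the chance-constrained game is then exactly a worst-case game. For capacities proportional to $N$, large $N$ and small $\alpha$, joint chance constraints on any number of independent resources are convex too (§II-C).
3. In the single-resource setting of 2), under monotonicity and Slater's condition, a distributed algorithm with finite messages converges to an exact equilibrium (§III).
4. The order $\sqrt N$ cannot be lowered, and averaging over a global disturbance of size $N$ can destroy convexity for every $N\ge2$ (§IV).

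The formulas for the derivatives of a quantile are known [15]. Exponential tilting is the classical saddlepoint device [16], used for approximate risk contributions in [17]. The new step is to control the sign of the exact Hessian, uniformly over all directions and arbitrarily far into the tail. All proofs are collected in the Appendix.

### A. Preliminaries

*1) Notation:* We write $\mathcal I=\{1,\dots,N\}$, $t_+=\max\{t,0\}$, $\mathrm j=\sqrt{-1}$, and $\operatorname{std}$ for the standard deviation. The standard normal density and distribution function are $\varphi$ and $\Phi$. For a function on $\mathbb R$, $\|\psi\|_{C^1}=\sup|\psi|+\sup|\psi'|$.

*2) Convexity and operators:* A convex body $D$ is a compact convex set with nonempty interior. Its volume is $|D|$, and $\|\cdot\|_D$ is the norm with unit ball $D-D$. A map $F$ is monotone if $(F(x)-F(y))^\top(x-y)\ge0$. A point $x\in\mathcal Y$ solves $\mathrm{VI}(F,\mathcal Y)$ if $F(x)^\top(y-x)\ge0$ for all $y\in\mathcal Y$.

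*3) Probability:* A random vector is *$K$-regular*, with $K\ge1$, if it has finite third moments and every linear function $Y$ of it with $s=\operatorname{std}Y>0$ satisfies
$$\mathbb E|Y-\mathbb EY|^3\le Ks^3,\qquad |\mathbb Ee^{\mathrm j\tau Y}|\le \frac{K}{s|\tau|}\quad(\tau\ne0).$$

## II. Generalized Nash equilibrium problems with chance constraints

### A. Mathematical setup

Agent $i\in\mathcal I$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Let $\Omega=\prod_i\Omega_i$ and $F(x)=\operatorname{col}((\nabla_{x_i}J_i(x))_{i\in\mathcal I})$.

**Standing Assumption 1.** Each $\Omega_i$ is nonempty, compact and convex. Each $J_i(\cdot,x_{-i})$ is convex and $C^1$. The map $F$ is monotone and Lipschitz on $\Omega$. □

As in [1], the disturbances enter affinely. The total load is
$$S(x)=\sum_{i\in\mathcal I}\xi_i^\top x_i,\qquad \xi_i=a_i+P_i\delta_i,\quad\delta_i\in\Delta_i .$$
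The capacity is $b^0+q^\top\delta$, where the global disturbance $\delta$ ranges over a compact set $\Delta$. Put $b=\min_{\delta\in\Delta}(b^0+q^\top\delta)$.

**Standing Assumption 2.** The $\delta_i$ are independent and have mean zero. Each $\Delta_i$ is a convex body of dimension at most $p$. Each $\delta_i$ has a density $f_i$ that is positive on $\Delta_i$, vanishes elsewhere, and satisfies
$$|\log f_i(d)-\log f_i(d')|\le\rho\|d-d'\|_{\Delta_i}\qquad\text{for all } d,d'\in\Delta_i.\quad\square$$

Zero mean is only a normalization. Any positive Lipschitz density on a polytope qualifies for some $\rho$, and the agents may have different laws.

For $\alpha\in[0,1)$, the feasible set is
$$\mathcal X_\alpha=\{x\in\Omega:\ \mathbb P(S(x)>b^0+q^\top\delta)\le\alpha\ \ \forall\delta\in\Delta\},\tag{1}$$
and the game is
$$\forall i\in\mathcal I:\qquad\min_{x_i}\ J_i(x_i,x_{-i})\quad\text{s.t. }(x_i,x_{-i})\in\mathcal X_\alpha .\tag{2}$$
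The choice $\alpha=0$ gives the worst-case game of [1].

**Definition 1.** A point $x^\star\in\mathcal X_\alpha$ is a generalized Nash equilibrium (GNE) if each $x_i^\star$ solves its problem in (2) given $x^\star_{-i}$. It is a variational GNE (v-GNE) if it solves $\mathrm{VI}(F,\mathcal X_\alpha)$. □

Every v-GNE is a GNE, by convexity of the costs. Define
$$G(x,s)=\mathbb P(S(x)>s),\qquad Q_\alpha(x)=\min\{s:G(x,s)\le\alpha\},$$
so that $\mathcal X_\alpha=\{x\in\Omega:Q_\alpha(x)\le b\}$. Finally, let
$$\sigma_i(x_i)=\operatorname{std}(\xi_i^\top x_i),\qquad\sigma(x)^2=\sum_i\sigma_i(x_i)^2,\qquad\varepsilon(x)=\frac{\max_i\sigma_i(x_i)}{\sigma(x)}.$$
When all agents contribute comparably, $\varepsilon(x)$ is of order $N^{-1/2}$.

### B. Convexity of the quantile

**Theorem 1.** There is a constant $C_0\ge5$, depending only on $p$ and $\rho$, with the following property. If $\sigma(x)>0$ and
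$$0<\alpha\le\tfrac12-C_0\,\varepsilon(x),$$
then $S(x)$ has a continuous density that is positive at $Q_\alpha(x)$, the function $Q_\alpha$ is $C^2$ near $x$, and
$$\nabla_{x_i}Q_\alpha(x)=\mathbb E[\xi_i\mid S(x)=Q_\alpha(x)],\qquad\nabla^2Q_\alpha(x)\succeq0.\quad\square$$

The constant does not depend on $N$, $n_i$, $a_i$, $P_i$ or the shapes of the sets $\Delta_i$. There is no lower bound on $\alpha$, so the theorem covers levels at which a Gaussian approximation has arbitrarily large relative error.

The proof rests on three observations. The Hessian is nonnegative in a given direction when the density of $S(x)$, reweighted by a certain square, is nonincreasing at the quantile. Tilting makes the quantile the mean, and writes this density as a decreasing exponential times a tilted density. Tilting increases $\varepsilon$ by at most a constant factor, so a local limit theorem shows that the tilted density is almost flat there.

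Away from the far tail, bounded supports are unnecessary.

**Proposition 1.** Replace Standing Assumption 2 by the requirement that the $\delta_i$ be independent and $K$-regular. There is $C_1=C_1(K)$ such that the conclusions of Theorem 1 hold whenever $\sigma(x)>0$ and $C_1\varepsilon(x)\le\alpha\le\frac12-C_1\varepsilon(x)$. □

### C. Exact robust reformulation

To pass from local to global convexity, we need $\varepsilon(x)$ to be small wherever the constraint can bind.

**Standing Assumption 3.** We have $b>0$. There are $\gamma\ge1$ and $\bar\sigma>0$ such that, for all $i$,
$$|\xi_i^\top y|\le\gamma\,\sigma_i(y)\quad\forall y\in\mathbb R^{n_i},\ \delta_i\in\Delta_i,\qquad\quad\sigma_i(x_i)\le\bar\sigma\quad\forall x_i\in\Omega_i.\quad\square$$

A finite $\gamma$ exists exactly when each $a_i$ lies in the range of $P_i$, that is, when no agent can place a nonzero load without noise. The example in [1] has this property. By the Cauchy–Schwarz inequality,
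$$|S(x)|\le\gamma\sqrt N\,\sigma(x)\qquad\text{for all }x.\tag{3}$$
Thus $\gamma\bar\sigma N$ bounds the load on $\Omega$. We call
$$\kappa=\gamma\bar\sigma N/b$$
the *overbooking ratio*. For fixed $\gamma$ and $\bar\sigma$, it stays bounded when capacity grows in proportion to the population.

**Theorem 2.** Let $0<\alpha<\frac12-C_0\kappa/\sqrt N$. There is a compact convex set $\mathcal U_\alpha\subseteq\prod_i\Delta_i$, which does not depend on the costs, on $\Omega$ or on $b$, such that
$$\mathcal X_\alpha=\Big\{x\in\Omega:\ \sum_i(a_i+P_id_i)^\top x_i\le b^0+q^\top\delta\quad\forall d\in\mathcal U_\alpha,\ \delta\in\Delta\Big\}.\tag{4}$$
Consequently:

(i) $\mathcal X_\alpha$ is compact and convex, and (2) has the same GNEs and v-GNEs as the worst-case game with uncertainty set $\mathcal U_\alpha\times\Delta$.

(ii) If $\mathcal X_\alpha\neq\emptyset$, the v-GNEs form a nonempty convex set, which is a singleton if $F$ is strictly monotone.

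(iii) Every cluster point of v-GNEs of (2) as $\alpha\downarrow0$ is a v-GNE of the game with $\alpha=0$. □

The single condition $N>16C_0^2\kappa^2$, equivalently $b>4C_0\gamma\bar\sigma\sqrt N$, therefore gives convexity for all $\alpha\le1/4$. The set $\mathcal U_\alpha$ is the closed convex hull of conditional means of the disturbances, given that the load equals its quantile. If it is empty, the constraint is vacuous.

Separate chance constraints on several resources are handled by intersection. A joint constraint requires more, namely convexity of the violation probability itself.

**Theorem 3.** Consider loads $S^1,\dots,S^m$ with worst-case capacities $b^1,\dots,b^m$. Let each satisfy Standing Assumptions 2 and 3 with overbooking ratio at most $\kappa$, where $\kappa\ge1$. There is $C_2=C_2(p,\rho)$ such that, if
$$N\ge C_2\kappa^2\qquad\text{and}\qquad0<\alpha\le e^{-C_2\kappa^2},$$
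then each $G^r(x)=\mathbb P(S^r(x)>b^r)$ is convex on the convex set $\{x\in\Omega:G^r(x)\le\alpha\}$. Moreover:

(i) The set $\{x\in\Omega:\sum_rG^r(x)\le\alpha\}$ is convex, whatever the dependence between resources.

(ii) If the disturbances of different resources are independent, the set
$$\{x\in\Omega:\ \mathbb P(S^r(x)\le b^r\text{ for all }r)\ge1-\alpha\}$$
is convex. □

The thresholds do not depend on $m$. Independence between resources is the probabilistic counterpart of the constraint-wise uncertainty in [1]. Part (ii) is a non-Gaussian analogue of the result for independent Gaussian rows in [12].

## III. Distributed v-GNE seeking algorithm

We return to one resource. The set $\mathcal U_\alpha$ is not given as a polytope, so the linear programming duality used in [1] is unavailable. We work with the quantile directly.

### A. A monotone primal-dual operator

Suppose that $Q_\alpha(\hat x)<b$ for some $\hat x\in\Omega$. Define
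$$g(x)=(Q_\alpha(x)-b/2)_+^3-(b/2)^3,\qquad\mathcal A(x,\lambda)=\begin{bmatrix}F(x)+\lambda\nabla g(x)\\-g(x)\end{bmatrix}.$$
Then $\mathcal X_\alpha=\{x\in\Omega:g(x)\le0\}$. The truncation at $b/2$ removes the lightly loaded profiles at which $Q_\alpha$ may be nonconvex. Let $\Theta=\Omega\times[0,\bar\lambda]$, where
$$\bar\lambda>\operatorname{diam}(\Omega)\max_\Omega\|F\|\,/\,|g(\hat x)|.$$

**Lemma 1.** If $0<\alpha<\frac12-2C_0\kappa/\sqrt N$, then $\mathcal A$ is monotone and $\ell_{\mathcal A}$-Lipschitz on $\Theta$ for some $\ell_{\mathcal A}>0$. If $(x,\lambda)$ solves $\mathrm{VI}(\mathcal A,\Theta)$, then $x$ is a v-GNE of (2). □

### B. Distributed extragradient scheme

The agents communicate over a connected undirected graph, in which we fix a spanning tree. As in [1], each can evaluate its own block of $F$. Each can also compute expectations under its own law, and the scalar parameters are common knowledge.

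Put $H=\gamma\bar\sigma N$ and $\tau_l=\pi l/H$. Let $\chi_i(\tau)=\mathbb Ee^{\mathrm j\tau\xi_i^\top x_i}$, and let $\chi_{-i}$ be the product of these functions over the other agents. The truncated Fourier series
$$\hat f(s)=\frac1{2H}\sum_{|l|\le n}\chi_i(\tau_l)\chi_{-i}(\tau_l)e^{-\mathrm j\tau_ls},\qquad\hat\Psi_i(s)=\frac1{2H}\sum_{|l|\le n}\mathbb E\big[\xi_ie^{\mathrm j\tau_l\xi_i^\top x_i}\big]\chi_{-i}(\tau_l)e^{-\mathrm j\tau_ls}$$
approximate the density of the load and its $\xi_i$-weighted version.

**Algorithm 1.** Choose $w_1=(x_1,\lambda_1)\in\Theta$ and a step size $\zeta>0$. For $k=1,2,\dots$, set $n=\lceil k^{1/10}\rceil$ and
$$\tilde w_k=\operatorname{proj}_\Theta\big(w_k-\zeta\hat{\mathcal A}_n(w_k)\big),\qquad w_{k+1}=\operatorname{proj}_\Theta\big(w_k-\zeta\hat{\mathcal A}_n(\tilde w_k)\big).$$
Here $\hat{\mathcal A}_n(x,\lambda)$ is $\mathcal A(x,\lambda)$ with $g$ and $\nabla g$ evaluated as follows.

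- **(S1) Aggregation.** Partial sums and products are passed inward and then outward along the tree. Each agent obtains $\sigma(x)^2$ and $\chi_{-i}(\tau_1),\dots,\chi_{-i}(\tau_n)$.
- **(S2) Light load.** If $\gamma\sqrt N\sigma(x)<b/2$, use $g=-(b/2)^3$ and $\nabla g=0$.
- **(S3) Quantile.** Otherwise, replace $Q_\alpha(x)$ by the smallest $\hat Q\in[-H,H]$ with $\int_{\hat Q}^H\hat f=\alpha$. Replace $\nabla_{x_i}Q_\alpha(x)$ by $\hat\Psi_i(\hat Q)/\hat f(\hat Q)$, or by zero if $\hat f(\hat Q)\le0$.

The root $\hat Q$ exists because $\int_{-H}^H\hat f=1$. All agents find the same root, so their copies of $\lambda$ stay equal. The projections are local, and each message in iteration $k$ contains $O(k^{1/10})$ numbers.

**Theorem 4.** Let $0<\alpha<\frac12-2C_0\kappa/\sqrt N$, let $Q_\alpha(\hat x)<b$ for some $\hat x\in\Omega$, and let $0<\zeta<1/\ell_{\mathcal A}$. Then $w_k$ converges to a point $(x^\star,\lambda^\star)$ in which $x^\star$ is a v-GNE of (2). □

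## IV. Illustrative examples

The first example shows that the capacity threshold of Theorem 2 has the right order. It builds on the classical failure of convexity for the flotation curve of a triangle; see [18].

**Proposition 2.** Let $\Omega_i=[0,1]^2$, and let the $\xi_i$ be independent and uniform on the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. For each $\alpha\in(0,\frac12)$ there are $c_\alpha,C_\alpha>0$ such that $\mathcal X_\alpha$ is convex if $b>C_\alpha\sqrt N$, and nonconvex if $1\le b\le c_\alpha\sqrt N$. □

The second example concerns the global disturbance. If $\delta$ is random, independent of the $\delta_i$, and satisfies Standing Assumption 2, then $-q^\top\delta$ can be counted as the load of one more agent whose decision is fixed. For $b$ proportional to $N$, Theorem 2 then allows its standard deviation to be a small multiple of $\sqrt N$. Size $N$ is too large.

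**Proposition 3.** Let $N\ge2$ and $\Omega_i=[0,1]$, and let the $\xi_i$ be independent and uniform on $[0,2]$. Let the capacity $Y$ be independent of them, with density $(3-y/N)/(4N)$ on $[0,2N]$. Then $\{x\in\Omega:\mathbb P(S(x)>Y)\le\alpha\}$ is nonconvex for every $\alpha\in(0,\frac12)$. □

## V. Conclusion

Under Standing Assumptions 1–3, a chance-constrained game with $\alpha\le1/4$ and capacity above a constant times $\sqrt N$ is exactly a convex worst-case game. The monotone structure on which [1] relies is thus available without a conservative approximation of the local risk. Our constants are not optimized and grow quickly with $p$ and $\rho$, so the results do not certify small instances. Sharp constants, convergence rates, and exact joint constraints on dependent resources are not addressed here.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$ in statements about $K$-regular vectors, and only on $(p,\rho)$ otherwise. They never depend on the choice of $C_0$, $C_1$ or $C_2$.

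### A. Auxiliary results

The first lemma shows that regularity survives arbitrary tilting. For uniform laws, a sharp form of its upper variance bound is central to [19].

**Lemma 2.** Let $X$ be a linear function of $\delta_i$. Under the law with density proportional to $e^Xf_i$, the vector $\delta_i$ is $K$-regular with $K=K(p,\rho)$. Writing $\operatorname{std}_X$ for the standard deviation under that law, every linear function $Y$ satisfies
$$\operatorname{std}_XY\ge\frac{c\operatorname{std}Y}{1+\operatorname{std}X},\qquad\text{and moreover}\qquad\operatorname{std}_XX\le\frac{C\operatorname{std}X}{1+\operatorname{std}X}.\tag{5}$$

*Proof.* Let $z$ maximize $X$ on $\Delta_i$. Put $V=X(z)-X$ and $L_n=\{d\in\Delta_i:V(d)\le n\}$ for $n\ge1$. Convexity gives $L_n\subseteq z+n(L_1-z)$, so $|L_n|\le n^p|L_1|$. Hence
$$e^{-1}|L_1|\le\int_{\Delta_i}e^{-V}\le\sum_{n\ge1}e^{1-n}n^p|L_1|.$$
Since $f_i$ varies by a factor of at most $e^\rho$ on $\Delta_i$, the tilted density $\tilde f$ satisfies
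$$c\,e^{-V}/|L_1|\le\tilde f\le C\,e^{-V}/|L_1|\qquad\text{on }\Delta_i.\tag{6}$$

*Moments.* Let $\omega(Y)$ and $\omega_1(Y)$ be the oscillations of $Y$ on $\Delta_i$ and $L_1$. Let $d^+$ and $d^-$ maximize and minimize $Y$ on $L_1$. On $L_n$ we have $|Y-Y(z)|\le n\omega_1(Y)$. By (6), the tilted mean of $|Y-Y(z)|^3$, and hence the third absolute central moment, is at most $C\omega_1(Y)^3$.

The two sets $d^\pm+\frac13(L_1-d^\pm)$ each have tilted probability at least $c$, and the values of $Y$ on them are at least $\omega_1(Y)/3$ apart. Therefore
$$c\,\omega_1(Y)\le\operatorname{std}_XY\le C\omega_1(Y).\tag{7}$$
This proves the moment condition. Taking $X=0$ shows that $\operatorname{std}Y$ and $\omega(Y)$ are comparable.

The set $L_1$ contains $z+(\Delta_i-z)/(1+\omega(X))$, so $\omega_1(Y)\ge\omega(Y)/(1+\omega(X))$. Also $\omega_1(X)\le\min\{\omega(X),1\}$. With (7), these give (5).

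*Fourier decay.* Let $Y$ be nonconstant, and put $\eta=\pi/(|\tau|\omega_1(Y))$. By (7), it suffices to bound the tilted characteristic function by $C\eta$, and we may assume $\eta<1$. The vector $v=\eta(d^+-d^-)$ has $e^{\mathrm j\tau Y(v)}=-1$, so
$$2\Big|\int e^{\mathrm j\tau Y}\tilde f\Big|\le\int|\tilde f(\cdot+v)-\tilde f|.$$
If $d$ and $d+v$ both lie in $\Delta_i$, their values of $\log\tilde f$ differ by at most $(\rho+1)\eta$. Such points contribute at most $C\eta$.

The remaining contribution is the sum of the tilted probabilities of $\delta_i+v\notin\Delta_i$ and $\delta_i-v\notin\Delta_i$. The sets $(1-\eta)L_n+\eta d^\pm$ lie in $L_n$ and are translates of each other by $v$. For each sign, the points of $L_n$ that leave $\Delta_i$ thus have volume at most $p\eta|L_n|$. Summing over $n$ with (6) gives $C\eta$. ∎

The next lemma adapts the Fourier proof of the local limit theorem [20] to quadratic weights. No summand of the weight $T$ is required to be small.

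**Lemma 3.** Let the $\delta_i$ be independent and $K$-regular. Let $X_i,T_i$ be centered linear functions of $\delta_i$, with standard deviations $s_i,t_i$. Put $Z=\sum_iX_i$, $T=\sum_iT_i$ and $t^2=\sum_it_i^2$. Assume
$$\sum_is_i^2=1,\qquad\mathbb E[TZ]=0,\qquad\varepsilon:=\max_is_i\le\tfrac15.$$
Then the signed measures $\mathbb E[T^k;Z\in\cdot\,]$, $k=0,1,2$, have $C^1$ densities $\psi_k$, and
$$\|\psi_0-\varphi\|_{C^1}\le C\varepsilon,\qquad\|\psi_1\|_{C^1}\le C\varepsilon t,\qquad\|\psi_2-t^2\varphi\|_{C^1}\le C\varepsilon t^2.$$
Also $|\mathbb P(Z\le u)-\Phi(u)|\le C\varepsilon$ for all $u$.

*Proof.* Let $\phi$ be the characteristic function of $X_i/s_i$, where $s_i>0$. For $|\tau|\ge2K$ we have $|\phi(\tau)|\le K/|\tau|\le\frac12$. For $0<|\tau|<2K$, choose $n$ with $2K\le2^n|\tau|<4K$. Iterating the standard inequality $1-|\phi(2\tau)|^2\le4(1-|\phi(\tau)|^2)$ gives $1-|\phi(\tau)|^2\ge c_1\tau^2$, where $c_1=3/(64K^2)$. In both ranges $|\phi(\tau)|^2\le(1+c_1\tau^2)^{-1}$.

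Put $\phi_i(\tau)=\mathbb Ee^{\mathrm j\tau X_i}$. Since $25s_i^2\le1$, Bernoulli's inequality gives
$$|\phi_i(\tau)|^2\le(1+c_1\tau^2/25)^{-25s_i^2},$$
which also holds if $s_i=0$. Thus, for any set $J$ of at most two indices,
$$\prod_{i\notin J}|\phi_i(\tau)|\le D(\tau):=(1+c_1\tau^2/25)^{-23/2}.\tag{8}$$
The bound persists if some factors are replaced by $e^{-s_i^2\tau^2/2}$.

Write $\Pi$, $\Pi_i$ and $\Pi_{il}$ for the product of all the characteristic functions, of all except $\phi_i$, and of all except $\phi_i,\phi_l$. Taylor's formula gives $|\phi_i-e^{-s_i^2\tau^2/2}|\le Cs_i^3|\tau|^3$. Replacing the factors one at a time yields
$$|\Pi-e^{-\tau^2/2}|\le C\varepsilon|\tau|^3D.\tag{9}$$

Let $k_i=\mathbb E[T_iX_i]$ and $g_i=\mathbb E[T_ie^{\mathrm j\tau X_i}]$. Then $\sum_ik_i=0$, $|k_i|\le t_is_i$ and $\sum_it_is_i\le t$. Taylor's formula, Hölder's inequality and $|1-\phi_i|\le|\tau|s_i$ give
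$$|g_i|\le|\tau|t_is_i,\qquad|g_i-\mathrm j\tau k_i\phi_i|\le C\tau^2t_is_i^2,\qquad\big|\mathbb E[T_i^2e^{\mathrm j\tau X_i}]-t_i^2\phi_i\big|\le C|\tau|t_i^2s_i.$$
Because $\sum_ik_i=0$,
$$|\mathbb E[Te^{\mathrm j\tau Z}]|=\Big|\sum_i(g_i-\mathrm j\tau k_i\phi_i)\Pi_i\Big|\le C\varepsilon t\,\tau^2D.\tag{10}$$

Next,
$$\mathbb E[T^2e^{\mathrm j\tau Z}]=\sum_i\mathbb E[T_i^2e^{\mathrm j\tau X_i}]\,\Pi_i+\sum_{i\ne l}g_ig_l\Pi_{il}.$$
The first sum differs from $t^2\Pi$ by at most $C\varepsilon t^2|\tau|D$. The second differs by at most $C\varepsilon t^2|\tau|^3D$ from
$$-\tau^2\Pi\sum_{i\ne l}k_ik_l=\tau^2\Pi\sum_ik_i^2,$$
whose modulus is at most $\varepsilon^2t^2\tau^2D$. With (9), this gives
$$\big|\mathbb E[T^2e^{\mathrm j\tau Z}]-t^2e^{-\tau^2/2}\big|\le C\varepsilon t^2(1+|\tau|)^3D.\tag{11}$$

The function $(1+|\tau|)^4D$ is integrable, so Fourier inversion of (9)–(11) proves the three estimates. The last claim follows from (9) and the inversion formula [21]
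$$\mathbb P(Z>u)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\mathbb Ee^{\mathrm j\tau(Z-u)}\,\frac{d\tau}\tau.\qquad∎\tag{12}$$

For a polynomial $Y$ of degree at most two in the disturbances, let $\Psi_Y$ denote the density of $\mathbb E[Y;S(x)\in\cdot\,]$. In particular, $\Psi_1$ is the density of $S(x)$.

**Lemma 4.** Let the $\delta_i$ be independent and $K$-regular. On the open set where $\sigma(x)>0$ and $\varepsilon(x)<1/5$, both $\Psi_Y(s)$ and $\Psi_Y'(s)$ are continuous in $(x,s)$, and $G$ is $C^2$. Its first two derivatives along a direction $(h,e)$ are
$$\dot G=\Psi_W(s),\qquad\ddot G=-\Psi_{W^2}'(s),\qquad\text{where }W=S(h)-e.$$

*Proof.* Each monomial of $Y$ involves at most two agents. By (8), $|\mathbb E[Ye^{\mathrm j\tau S(x)}]|$ is at most a $Y$-dependent constant times $D(\sigma(x)\tau)$. Hence
$$\Psi_Y(s)=\frac1{2\pi}\int\mathbb E\big[Ye^{\mathrm j\tau(S(x)-s)}\big]\,d\tau$$
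has the stated regularity. The same bound justifies differentiating (12), written for $S(x)$, twice under the integral. Each differentiation along $(h,e)$ inserts the factor $\mathrm j\tau W$, which gives the formulas. ∎

### B. Proofs of §II

*A common computation.* Fix $(x,s)$ as in Lemma 4, and fix $\theta\ge0$, taking $\theta=0$ in the setting of Proposition 1. Let $\mathbb P_\theta$ have density proportional to $e^{\theta S(x)}$ with respect to $\mathbb P$. Under $\mathbb P_\theta$ the $\delta_i$ remain independent, and they are $K$-regular by Lemma 2 or by hypothesis. Let $\sigma_\theta$ and $\varepsilon_\theta$ be the tilted versions of $\sigma(x)$ and $\varepsilon(x)$, and suppose $\varepsilon_\theta\le1/5$. Put
$$Z=\frac{S(x)-\mathbb E_\theta S(x)}{\sigma_\theta},\quad u=\frac{s-\mathbb E_\theta S(x)}{\sigma_\theta},\quad\vartheta=\theta\sigma_\theta,\quad M=\mathbb Ee^{\theta(S(x)-s)}.$$

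Given $(h,e)$, linear regression on $Z$ under $\mathbb P_\theta$ yields
$$W=\mu+\beta(Z-u)+T,$$
where $T$ is a sum of centered linear functions of the $\delta_i$ and is uncorrelated with $Z$. Apply Lemma 3 under $\mathbb P_\theta$, and set
$$v^2=\mu^2+t^2,\qquad A=\mu^2\psi_0+2\mu\psi_1+\psi_2,\qquad B=\mu\psi_0(u)+\psi_1(u).$$
Then $\|A-v^2\varphi\|_{C^1}\le C\varepsilon_\theta v^2$. Since $d\mathbb P=Me^{-\vartheta(Z-u)}d\mathbb P_\theta$, for $k=0,1,2$ we have
$$\Psi_{W^k}(s+\sigma_\theta y)=\frac M{\sigma_\theta}e^{-\vartheta y}\sum_{l=0}^k\binom kl(\mu+\beta y)^{k-l}\psi_l(u+y).$$
Evaluate at $y=0$, differentiate when $k=2$, and use Lemma 4. This gives
$$\Psi_1(s)=\frac M{\sigma_\theta}\psi_0(u),\qquad\dot G=\frac M{\sigma_\theta}B,\tag{13}$$
and
$$\frac{\sigma_\theta^2}M\,\ddot G=\vartheta A(u)-A'(u)-2\beta B\ \ge\ v^2\big[(\vartheta+u)\varphi(u)-C(1+\vartheta)\varepsilon_\theta\big]-2\beta B.\tag{14}$$

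Now let $s=Q_\alpha(x)$, so that $G(x,s)=\alpha$, and suppose $\psi_0(u)>0$. By the implicit function theorem and monotonicity of $G$ in $s$, the quantile is $C^2$ near $x$, with
$$\nabla_{x_i}Q_\alpha(x)=\Psi_{\xi_i}(s)/\Psi_1(s).$$
This is the continuous version of the conditional mean. For $e=\nabla Q_\alpha(x)^\top h$, differentiating $G(x,Q_\alpha(x))=\alpha$ twice gives
$$\dot G=0,\qquad h^\top\nabla^2Q_\alpha(x)h=\ddot G/\Psi_1(s).$$
In particular $B=0$. To prove Theorem 1 or Proposition 1, it therefore suffices to find $\theta$ for which $\varepsilon_\theta\le1/5$, $\psi_0(u)>0$, and the bracket in (14) is nonnegative.

*Proof of Theorem 1.* Abbreviate $S=S(x)$, $\sigma_i=\sigma_i(x_i)$, $\sigma=\sigma(x)$ and $\varepsilon=\varepsilon(x)$. Let $s$ be any number with $G(x,s)=\alpha$. The hypothesis gives $\varepsilon\le1/(2C_0)$.

By (5), the tilted standard deviation of the $i$-th load lies between $c\sigma_i/(1+\theta\sigma_i)$ and $C\sigma_i/(1+\theta\sigma_i)$. Since $\sigma_i\le\varepsilon\sigma$, for every $\theta\ge0$ we obtain
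$$\frac{c\,\sigma}{1+\theta\varepsilon\sigma}\le\sigma_\theta\le C\sigma,\qquad\varepsilon_\theta\le C\varepsilon.\tag{15}$$
Thus $\varepsilon_\theta\le1/5$ for all $\theta$ once $C_0$ is large.

Lemma 3, without tilting, gives $\mathbb P(S>\mathbb ES)\ge\frac12-C\varepsilon$ and, for large $C_0$, $\Psi_1\le1/\sigma$. Enlarging $C_0$ if necessary, we have $\mathbb P(S>\mathbb ES)-\alpha\ge\frac12(\frac12-\alpha)$. Hence
$$s-\mathbb ES\ge\tfrac12\big(\tfrac12-\alpha\big)\sigma>0.$$
As $\alpha>0$, the number $s$ is below the essential supremum of $S$. The tilted mean increases continuously from $\mathbb ES$ to that supremum, with derivative $\sigma_\theta^2$. So there is $\theta>0$ with $\mathbb E_\theta S=s$, that is, $u=0$. By (15),
$$s-\mathbb ES\le C\theta\sigma^2.\tag{16}$$

It follows that $\theta\sigma\ge c(\frac12-\alpha)$. Since $y\mapsto y/(1+\varepsilon y)$ is increasing, (15) yields
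$$\vartheta\ge\frac{c\,\theta\sigma}{1+\varepsilon\theta\sigma}\ge c\big(\tfrac12-\alpha\big)\ge c\,C_0\,\varepsilon.$$
Consequently $(1+\vartheta)\varepsilon_\theta\le C\vartheta/C_0$. Recall that $\frac14<\varphi(0)<\frac12$. For $C_0$ large, Lemma 3 and (14) give
$$\psi_0(0)>0,\qquad|B|\le v,\qquad\frac{\sigma_\theta^2}M\,\ddot G\ge\frac{\vartheta v^2}4-2\beta B.\tag{17}$$
The common computation completes the proof. ∎

*Proof of Proposition 1.* Take $\theta=0$ and $s=Q_\alpha(x)$. For large $C_1$ we have $\varepsilon<1/5$, and Lemma 3 gives $|1-\Phi(u)-\alpha|\le C\varepsilon$. Thus, for large $C_1$,
$$\min\{\Phi(u)-\tfrac12,\ 1-\Phi(u)\}\ge C_1\varepsilon/2,$$
so $u>0$. For $u\le1$ we have $u\varphi(u)\ge\frac12(\Phi(u)-\frac12)$. For $u\ge1$ we have $\varphi(u)\ge1-\Phi(u)$. Hence $\min\{1,u\}\varphi(u)\ge C_1\varepsilon/4$. For large $C_1$, both $\psi_0(u)$ and the bracket in (14) are positive. ∎

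*Proof of Theorem 2.* Define, on the whole decision space,
$$\nu(x)=\frac{C_0\gamma\sqrt N}{1/2-\alpha}\max_i\sigma_i(x_i),\qquad R=\max\{Q_\alpha,\nu\},\qquad O=\{x:Q_\alpha(x)>\nu(x)\}.$$
The function $\nu$ is a seminorm. The function $Q_\alpha$ is positively homogeneous, and it is Lipschitz because the $\xi_i$ are bounded. So $R$ is continuous and $O$ is open.

For $x\in O$, (3) gives $\nu(x)<\gamma\sqrt N\sigma(x)$. Thus $\sigma(x)>0$ and $C_0\varepsilon(x)<\frac12-\alpha$. By Theorem 1, $Q_\alpha$ is locally convex on $O$.

At every point, $R$ therefore has a local affine minorant that touches it there. It comes from $Q_\alpha$ on $O$, and from $\nu$ elsewhere. This implies that $R$ is convex. Otherwise, on some segment, $R$ minus its chord would have a positive maximum. At the first maximizer the local minorant of this difference must be constant. Slightly earlier points would then be maximizers too, a contradiction.

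For $y\in O$, put $d_i(y)=\mathbb E[\delta_i\mid S(y)=Q_\alpha(y)]$. By Lemma 4, this is a limit of conditional means on shrinking intervals, so it belongs to $\Delta_i$. Let
$$\mathcal U_\alpha=\overline{\operatorname{conv}}\{d(y):y\in O\}.$$
Since $R$ is convex and positively homogeneous, for all $x$ and all $y\in O$,
$$\sum_i(a_i+P_id_i(y))^\top x_i=\nabla R(y)^\top x\le R(x),\tag{18}$$
with equality at $x=y$.

The hypothesis on $\alpha$ gives $\nu<b$ on $\Omega$. If $x\in\mathcal X_\alpha$, then $R(x)\le b$, and (18) gives all the inequalities in (4). If $x\in\Omega\setminus\mathcal X_\alpha$, then $x\in O$, and the scenario $d(x)$ produces the load $Q_\alpha(x)>b$. This proves (4) and (i).

Part (ii) is the standard result for a continuous monotone map on a nonempty compact convex set [22, Cor. 2.2.5, Ths. 2.3.3 and 2.3.5]. For (iii), the closed sets $\mathcal X_\alpha$ decrease to $\mathcal X_0$, so every cluster point lies in $\mathcal X_0$. For each $y\in\mathcal X_0$, pass to the limit in $F(x_\alpha)^\top(y-x_\alpha)\ge0$. ∎

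*Proof of Theorem 3.* Fix one resource and drop its index. For large $C_2$, Theorem 2 shows that $\mathcal X_\alpha$ is convex. We show that $G(\cdot,b)$ is $C^2$ near each $x\in\mathcal X_\alpha$, with positive semidefinite Hessian at $x$.

If $\gamma\sqrt N\sigma(x)<b$, then $G(\cdot,b)$ vanishes near $x$ by (3). Otherwise $\varepsilon(x)\le\kappa/\sqrt N\le C_2^{-1/2}$, and Lemma 4 applies. If $G(x,b)=0$, then $x$ is an unconstrained minimizer of $G(\cdot,b)$, so the Hessian is positive semidefinite.

In the remaining case, $0<G(x,b)\le\frac12-C_0\varepsilon(x)$ for large $C_2$. Take the tilt from the proof of Theorem 1 with $s=b$, so that (16) and (17) hold. Jensen's inequality and (16) give $M\ge e^{-C\theta^2\sigma^2}$. By Lemma 3,
$$\alpha\ge G(x,b)=M\,\mathbb E_\theta[e^{-\vartheta Z};Z>0]\ge Me^{-\vartheta}\,\mathbb P_\theta(0<Z<1)\ge\tfrac14Me^{-\vartheta}.$$
Since $\vartheta\le C\theta\sigma$, we obtain $C_2\kappa^2\le C(1+\theta^2\sigma^2)$. For large $C_2$, this gives $\theta\sigma\ge c\sqrt{C_2}\,\kappa$.

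Now $\sigma\le\bar\sigma\sqrt N$ and $\kappa b\ge\gamma\bar\sigma N$, so $\theta b\ge c\sqrt{C_2}\,\gamma\sqrt N$. Also $N\ge C_2\kappa^2$ gives $b\ge\sqrt{C_2}\,\gamma\bar\sigma\sqrt N$. Together,
$$\theta b\ge c\sqrt{C_2}\,\gamma\sqrt N\,(1+\theta\bar\sigma).\tag{19}$$

Consider a direction $(h,0)$, and put $h'=h-\beta x/\sigma_\theta$. The regression of $W=S(h)$ gives
$$S(h')=\mu-\beta b/\sigma_\theta+T.$$
Take tilted means. Using (3) and then the first inequality in (5), we find
$$|\mu-\beta b/\sigma_\theta|\le\gamma\sqrt N\,\sigma(h')\le C\gamma\sqrt N(1+\theta\bar\sigma)\,t.$$
By (19), $|\beta|\le C\vartheta v/\sqrt{C_2}$, which is at most $\vartheta v/8$ for large $C_2$. Then (17) gives $\ddot G\ge0$.

The sets in (i) and (ii) both lie in the convex set $\bigcap_r\{x\in\Omega:G^r(x)\le\alpha\}$. Within it, they are sublevel sets of the convex functions $\sum_rG^r$ and $\sum_r-\log(1-G^r)$, respectively. ∎

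### C. Proofs of §III

*Proof of Lemma 1.* The hypothesis gives $\nu<b/2$ on a convex neighborhood of $\Omega$. There $g=(R-b/2)_+^3-(b/2)^3$, which is convex. A point of this neighborhood with $R\ge b/2$ lies in $O$, where $R$ is $C^2$. Near any other point, $g$ is constant. Thus $g$ is $C^2$, and $\mathcal A$ is Lipschitz on $\Theta$. It is monotone because it is the sum of $(F,0)$ and the saddle operator of the convex-concave function $\lambda g(x)$.

Let $(x,\lambda)$ solve $\mathrm{VI}(\mathcal A,\Theta)$. By convexity of $g$,
$$F(x)^\top(y-x)+\lambda\big(g(y)-g(x)\big)\ge0\qquad\forall y\in\Omega.$$
If $g(x)>0$, then $\lambda=\bar\lambda$, and $y=\hat x$ contradicts the choice of $\bar\lambda$. Hence $g(x)\le0$ and $\lambda g(x)=0$. Taking $y\in\mathcal X_\alpha$ proves the claim. ∎

*Proof of Theorem 4.* In this proof, constants in $O(\cdot)$ may depend on the instance. By (3), step (S2) is exact. Step (S3) is used on the compact set
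$$\Omega'=\{x\in\Omega:\gamma\sqrt N\sigma(x)\ge b/2\}.$$
There $\varepsilon(x)\le2\kappa/\sqrt N$, so Theorem 1 applies.

The functions $\Psi_1$ and $\Psi_{\xi_i}$ are continuous and supported in $[-H,H]$. By (8), their Fourier coefficients are $O(|l|^{-23})$, uniformly on $\Omega'$. Thus $\hat f$ and $\hat\Psi_i$ approximate them uniformly on $[-H,H]$ with error $O(n^{-22})$. In particular, $|G(x,\hat Q)-\alpha|=O(n^{-22})$.

By continuity and compactness, $\Psi_1$ is bounded below by a positive constant on an interval of fixed radius around $Q_\alpha(x)$. Since $G(x,\cdot)$ is monotone, $|\hat Q-Q_\alpha(x)|=O(n^{-22})$ for large $n$. The functions $\Psi_1$ and $\Psi_{\xi_i}$ are uniformly Lipschitz in $s$, so for large $n$,
$$\sup_\Theta\|\hat{\mathcal A}_n-\mathcal A\|=O(n^{-22}).$$

Let $w^\star$ solve $\mathrm{VI}(\mathcal A,\Theta)$; a solution exists because $\Theta$ is compact and convex. An exact extragradient step from $w$ to $w^+$ satisfies [22, Lemma 12.1.10]
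$$\|w^+-w^\star\|^2\le\|w-w^\star\|^2-(1-\zeta^2\ell_{\mathcal A}^2)\,\big\|w-\operatorname{proj}_\Theta(w-\zeta\mathcal A(w))\big\|^2.$$
For large $k$, the iterate $w_{k+1}$ differs from the exact step by $O(k^{-2})$. Since $\Theta$ is bounded, it satisfies the same inequality with a summable error.

Hence $\|w_k-w^\star\|$ converges for every solution $w^\star$, and the residuals tend to zero. Every cluster point is therefore a solution. Choosing one as $w^\star$ proves convergence, and Lemma 1 identifies the limit. ∎

### D. Proofs of §IV

*Proof of Proposition 2.* Here $p=2$, $\rho=0$, and $\gamma,\bar\sigma$ are absolute constants. Theorem 2 gives the first claim.

For $y=(y_1,y_2)>0$ and $0\le s\le\min\{y_1,y_2\}$, an area computation gives $\mathbb P(\xi_1^\top y\le s)=s^2/(y_1y_2)$. Put $y^0=(\frac12,\frac12)$ and $y^\pm=y^0\pm\frac\alpha4(1,-1)$. Since $(1-\alpha)(1+\alpha/2)\le1-\alpha/2$, the $(1-\alpha)$-quantile at each of these points is $\sqrt{(1-\alpha)y_1y_2}$. It is strictly larger at $y^0$ than at $y^\pm$. For a fixed $s$ strictly between the two values,
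$$\mathbb P(\xi_1^\top y^\pm>s)<\alpha<\mathbb P(\xi_1^\top y^0>s),\tag{20}$$
with margins depending only on $\alpha$.

Let every other agent choose $(t,t)$, where $t=3(b-s)/(2(N-1))$. If $1\le b\le c_\alpha\sqrt N$ and $c_\alpha\le\frac12$, then $t\in[0,1]$. Their total load has mean $b-s$ and standard deviation at most $3b/\sqrt N$.

At the three points, the load of agent 1 has a triangular density bounded by $4$. The actual violation probabilities therefore differ from those in (20) by at most $12c_\alpha$. For small $c_\alpha$, the profiles with $x_1=y^\pm$ are feasible and their midpoint is not. ∎

*Proof of Proposition 3.* On $\Omega$ the load lies in $[0,2N]$, so
$$\mathbb P(S(x)>Y)=\frac{3\,\mathbf 1^\top x}{4N}-\frac{(\mathbf 1^\top x)^2+\|x\|^2/3}{8N^2}.$$
Along $x=t\mathbf 1$, $t\in[0,1]$, this increases strictly from $0$ to a value above $1/2$. Choose $t\in(0,1)$ at which it equals $\alpha$, and a small nonzero $h\perp\mathbf 1$. At $t\mathbf 1\pm h$ the probability is $\alpha-\|h\|^2/(24N^2)$. A slight increase of $t$ keeps these two points feasible and makes their midpoint infeasible. ∎
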